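\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{State-Free Minimax Sample Complexity of Natural Policy Gradient\\ with a Square-Root Law for Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the amount of data needed to control a system be bounded without any reference to its state space? We study this question for Markov decision processes (MDPs) with known dynamics that are driven by independent noise of unknown law. The state and noise spaces are arbitrary, no smoothness is assumed, and the benchmark is the unrestricted optimal policy. With $A$ actions, horizon $H$, and total reward in $[0,1]$, the minimax expected gap from $n$ noise sequences is $(1+o(1))\sqrt{H\log A/(2n)}$. Natural policy gradient (NPG) attains it, including the constant. Under discounting, the minimax sample complexity is $\Theta((1-\gamma)^{-4}\eps^{-2}\log A)$. Our main result concerns long horizons with i.i.d.\ noise and optimal values of bounded span. For finite MDPs, a sample size independent of $H$ achieves any fixed loss per step. We prove that on arbitrary state spaces the minimax sample size is instead $\Theta(\sqrt H)$. Thus, a policy learned from $n$ samples can be relied on for order $n^2$ steps and, in the worst case, no longer. One truncated NPG sweep attains this rate, whereas optimal planning in the empirical model requires $\Omega(H)$ samples. The lower bound holds for computationally unbounded learners that know the dynamics and see the whole state. Finally, for the long-run average reward, no state-free sample size suffices to learn a stationary policy, even when the span is zero.
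\end{abstract}

\section{Introduction}

In inventory control, queueing, and energy storage, the rules of the system are often known, and the uncertainty lies in its inputs: demands, arrivals, or prices. Such systems are MDPs with exogenous noise \cite{sinclair,wan}. One observed input reveals what would have happened at every state under every action. The same structure is present in a simulator whose random seed can be fixed \cite{pegasus}. The state spaces of these systems are usually enormous or infinite, so it matters whether their size affects the amount of data required.

Our starting point is the analysis of NPG \cite{kakade} by Barua and Khodadadian \cite{bk}. For tabular finite-horizon MDPs, they show that backward sweeps with a linearly decreasing step size use $O(H^3\log A/\eps^2)$ samples per state, action, and horizon. This count contains no factor $\log S$, where $S$ is the number of states. It suggests that $S$ should disappear entirely when all states share the same noise. They also ask about infinite horizons and about sharper logarithms and constants. We determine when such \emph{state-free} guarantees exist.

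The answer depends on how long the policy must run. A learned policy reveals information about its training sample through its actions. A large state space can store this information and eventually lead the policy to states where its sample is useless. This happens even when mistakes have no lasting cost for an agent that knows the noise law. We find the time scale of this failure and show that NPG delays it as long as possible.

The contributions are the following.
\begin{enumerate}
\item \textbf{Sharp state-free guarantees for NPG:} For finite horizons, NPG attains the minimax gap with the exact leading constant, and its last iterate attains it up to a universal factor. For discounted problems, it attains the minimax rate with no logarithmic loss. The exponent of the effective horizon is four, rather than the tabular value three.
\item \textbf{A square-root law for long horizons:} Suppose the optimal values have span at most $B$. Then $O(B^3\eps^{-5}\sqrt H\log A)$ samples suffice for a loss of $\eps$ per step. Every learner needs $\Omega(\sqrt H/\eps)$ samples, already for $A=2$ and $B=1$. Planning in the empirical model is worse by a factor of order $\sqrt H$.
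\item \textbf{Impossibility for the average reward:} Learning a stationary policy with near-optimal gain requires $\Omega(\log S)$ samples, even with two actions and zero span.
\end{enumerate}

\section{Related Literature}

For finite MDPs with a generative model, the number of samples per state-action pair is of order $(1-\gamma)^{-3}\eps^{-2}$ under discounting \cite{azar}. It is of order $B\eps^{-2}$ for the average reward with bias span $B$ \cite{zc1}. Both statements suppress logarithms involving $S$. Zurek and Chen \cite{zc2} recently settled these problems up to constants for oblivious sampling.

For exogenous noise, existing guarantees usually restrict the policies, the noise, or the states. Ng and Jordan \cite{pegasus} fix a policy class of bounded complexity. The regret bounds of Wan et al.\ \cite{wan} grow with the number of noise values or an effective dimension. Guo et al.\ \cite{guo} require finite supports or a monotonicity property. Classical bounds for multistage stochastic programs use dimension and Lipschitz assumptions \cite{shapiro}. The closest result is due to Pla et al.\ \cite{pla}. For a finite controlled state space and i.i.d.\ contexts, they obtain $\widetilde O((1-\gamma)^{-3}\eps^{-2})$ samples, independently of the number of contexts. Table~\ref{tab} summarizes the comparison. Sparse sampling \cite{kmn} is also state-free, but it draws exponentially many new transitions at decision time.

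\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Criterion & Work & Data & Restriction\\
\midrule
Finite horizon & \cite{bk} & $O(H^3\eps^{-2}\log A)$ scenarios & tabular, $\eps\le1$\\
Finite horizon & Theorems \ref{thm:fin}, \ref{thm:low} & $(\frac12+o(1))U^2H\eps^{-2}\log A$ scenarios & total reward $\le U$\\
Discounted & \cite{pla} & $\widetilde O((1-\gamma)^{-3}\eps^{-2})$ samples & finite controlled states\\
Discounted & Theorems \ref{thm:disc}, \ref{thm:low} & $\Theta((1-\gamma)^{-4}\eps^{-2}\log A)$ samples & none\\
Fixed loss per step & Theorems \ref{thm:sweep}, \ref{thm:sqrt} & $\Theta(\sqrt H)$ samples & bounded span\\
Average reward & Theorem \ref{thm:avg} & $\Omega(\log S)$ samples & zero span\\
\bottomrule
\end{tabular}
\caption{Data requirements with shared noise. A sample is one noise value, and a scenario contains one noise value for each horizon.}
\label{tab}
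\end{table}

Our long-horizon results draw on adaptive data analysis. There, $n$ samples can answer about $n^2$ adaptively chosen queries by means of stable randomized answers \cite{dwork,bassily}. The upper bound in Theorem~\ref{thm:sweep} applies this stability principle to dynamic programming. The matching lower bounds for queries \cite{hu,su15} use an analyst who keeps secrets from the learner. They do not transfer directly to a known, fully observed MDP, where the learner can inspect every state it might reach. Elder \cite{elder} raised the difficulty of removing this asymmetry. Nissim, Stemmer, and Tsfadia \cite{nst} proved a lower bound for an analyst with no prior knowledge of the distribution, against efficient learners and under cryptographic assumptions.

Our construction borrows the accumulating scores of \cite{su15}, the reference samples of \cite{dssuv}, and the Beta priors of \cite{su17}. Its new feature is that the scores are built into the noise law. Each noise value erases itself at the states where it has been overused, so nothing needs to be hidden from the learner.

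\section{Problem Formulation}

\subsection{Markov decision processes with exogenous noise}

The state space $\mathcal S$, which may vary with the horizon, and the noise space $\Xi$ are arbitrary measurable spaces. The action set $\mathcal A$ is finite, of size $A\ge2$. A \emph{system} consists of an initial distribution $\rho$ and known measurable maps $F^h$ and $r^h$, $h\in[H]$, with $r^h$ taking values in $[0,1]$. At horizon $h$, the agent in state $S^h$ selects $A^h$, earns $r^h(S^h,A^h,\xi^h)$, and moves to
\[
S^{h+1}=F^h(S^h,A^h,\xi^h).
\]
The variables $\xi^1,\dots,\xi^H$ are independent, with unknown laws $\mu^1,\dots,\mu^H$. We write
\[
R^h(s,a)=\int r^h(s,a,\xi)\,\mu^h(d\xi),\qquad (P^hv)(s,a)=\int v(F^h(s,a,\xi))\,\mu^h(d\xi).
\]
A policy may use all past states, actions, and rewards. It sees the noise only through them. An input that is observed before a decision can be written into the state. Let $V^{\pi,1}(\rho)$ be the expected total reward of $\pi$. Let $V^{\star,h}$ be the optimal value function and $\pi^\star$ an optimal deterministic Markov policy. The \emph{gap} of $\pi$ is $V^{\star,1}(\rho)-V^{\pi,1}(\rho)$. The \emph{span} of the MDP is $\max_h\sup_{s,s'}[V^{\star,h}(s)-V^{\star,h}(s')]$.

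A \emph{scenario} is an independent copy of $(\xi^1,\dots,\xi^H)$. When every $\mu^h$ equals one law $\mu$, a \emph{sample} is an independent draw from $\mu$. A learner knows the system, receives $n$ scenarios or $n$ samples, and returns a policy that is evaluated on fresh noise. Expected gaps average over the data and the learner's randomness. In the discounted and average-reward settings, $F$, $r$, and $\mu$ do not depend on $h$.

Every tabular MDP is of this form: let $\xi^h$ list one successor for each state-action pair.

\subsection{NPG update rule}

Start from the uniform policy $\pi_0$. Iteration $t$ uses a step size $\eta_t>0$ and a batch $D_t^h$ of noise values for each horizon. Set $\widehat V_t^{H+1}=0$ and, for $h=H,\dots,1$, compute
\begin{align}
\widehat Q_t^h(s,a)&=\frac1{|D_t^h|}\sum_{\xi\in D_t^h}\Big[r^h(s,a,\xi)+\widehat V_t^{h+1}\big(F^h(s,a,\xi)\big)\Big],\label{eq:q}\\
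\widehat V_t^h(s)&=\frac1{\eta_t}\log\sum_a\pi_t^h(a\mid s)\exp\big(\eta_t\widehat Q_t^h(s,a)\big),\label{eq:v}\\
\pi_{t+1}^h(a\mid s)&=\pi_t^h(a\mid s)\exp\big(\eta_t[\widehat Q_t^h(s,a)-\widehat V_t^h(s)]\big).\label{eq:pi}
\end{align}
This is the backward sweep of \cite{bk} with one change. The value passed backward is the logarithm of the normalizing constant, as in mirror descent with the dilated entropy \cite{hoda,kozuno}. On an infinite state space, the policy at any given state is computed by a finite recursion. That recursion can take exponential time; our results concern data only.

\subsection{A constructed family of long-horizon MDPs}
\label{sec:family}

Fix integers $H,J\ge1$ and a real number $\beta\ge1$. Let $\Pi_\beta$ be the law on $(-1,1)$ with density proportional to $(1-u^2)^{\beta-1}$. Put $\kappa=\int|u|\,\Pi_\beta(du)$ and $W=3\sqrt H$.

The actions are $\pm1$. A state at horizon $h$ is a history
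\[
x=(z^1,a^1,y^1,\dots,z^{h-1},a^{h-1},y^{h-1},z^h),\qquad z^j\in[J],\quad a^j\in\{\pm1\},\quad y^j\in\{-1,0,1\}.
\]
We call $z^j$ a token and write $x^j$ for the prefix of $x$ ending in $z^j$. The initial token is uniform. A noise value is a pair $(\omega,z)$. Here $z\in[J]$, and the \emph{table} $\omega$ assigns an entry in $\{-1,0,1\}$ to every state at horizons $1,\dots,H$. The known system is
\[
F^h(x,a,(\omega,z))=(x,a,\omega(x),z),\qquad
r^h(x,a,(\omega,z))=\tfrac12\big(1+a\,\omega(x)+\kappa\,\mathbf 1\{\omega(x)=0\}\big).
\]
The \emph{score} of a table at a state $x$ of horizon $h\le H+1$ is
\begin{equation}\label{eq:score}
\Sigma_\omega(x)=\sum_{j<h}a^j\big(|y^j|\,\omega(x^j)-y^j\,|\omega(x^j)|\big).
\end{equation}
It measures how much better the past actions agree with $\omega$ than with the realized outcomes.

The unknown parameter is an array $\theta=(\theta_x)$ with entries in $(-1,1)$. Under $\mu_\theta$, the token is uniform and independent of the table. The table is generated one horizon at a time. Given the entries at earlier horizons, the entries at the next horizon are independent, and
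\begin{equation}\label{eq:law}
\omega(x)=0\ \text{ if }\Sigma_\omega(x)\ge W,\qquad \omega(x)\in\{\pm1\}\text{ with mean }\theta_x\ \text{ otherwise.}
\end{equation}
A policy can do well only by agreeing with its training tables. Doing so raises their scores until they are erased, while most fresh tables remain informative.

\section{Finite-Horizon and Discounted Settings}

Throughout this section, $\Lambda=H\log A$.

\subsection{NPG with one scenario per iteration}

\begin{thm}[Finite horizon]\label{thm:fin}
Suppose the total reward lies in $[0,U]$ almost surely under every policy. Run \eqref{eq:q}--\eqref{eq:pi} for $n$ iterations, each with one fresh scenario.
\begin{enumerate}
\item[(a)] If $\eta_t=U^{-1}\sqrt{8\Lambda/(n+1)}$, a uniformly random policy among $\pi_0,\dots,\pi_n$ has expected gap at most $U\sqrt{\Lambda/(2(n+1))}$.
\item[(b)] If $\eta_t=\lambda(n+1-t)$ with $\lambda=2U^{-1}\sqrt{\Lambda/(n+1)^3}$, the last iterate $\pi_n$ has expected gap at most $2U\sqrt{\Lambda/(n+1)}$.
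\end{enumerate}
\end{thm}

\begin{rem}[Tabular MDPs]
With $U=H$, part (b) uses at most $4SAH^4\log A/\eps^2$ queries to a generative model. This recovers the best rate in \cite{bk} for every $\eps>0$. The successors drawn at different state-action pairs of one horizon may be arbitrarily dependent.
\end{rem}

\subsection{NPG with discounting}

At iteration $t$, draw $\tau$ with $\Prob(\tau=k)=(1-\gamma)\gamma^{k-1}$, $k\ge1$, and take fresh samples $\xi_1,\dots,\xi_\tau$. Set $\widehat Q^\tau(s,a)=r(s,a,\xi_\tau)$. For $j<\tau$, set $\widehat Q^j(s,a)=\widehat V^{j+1}(F(s,a,\xi_j))$. Each $\widehat V^j$ is given by \eqref{eq:v} with the current stationary policy $\pi_t$. Then update this policy by \eqref{eq:pi} with $\widehat Q^1$ and $\widehat V^1$.

\begin{thm}[Discounted MDPs]\label{thm:disc}
Let $1/2\le\gamma<1$ and $n\ge1$. With the parameters in Appendix~\ref{app:disc}, this procedure uses at most $n$ samples. It returns a stationary policy whose expected discounted gap is at most
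\[
4\sqrt{\frac{\log A}{(1-\gamma)^4\,n}}.
\]
\end{thm}

\subsection{Information-theoretic lower bounds}

\begin{thm}[Matching lower bounds]\label{thm:low}
Let $A\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(a)] For every $H\ge1$ there is a system with total reward in $[0,1]$ that has the following property. For every $\zeta\in(0,1]$ and every learner using $n$ scenarios, some noise law gives an expected gap of at least
\[
\frac{1-e^{-\zeta^2\Lambda/4}}{1+\zeta}\sqrt{\frac{\Lambda}{2n+4\Lambda}}.
\]
\item[(b)] For every $\gamma\in[1/2,1)$ there is a discounted system on which every learner using $n$ samples has, for some noise law, an expected gap of at least
\[
\frac1{512}\min\left\{\frac1{1-\gamma},\ \sqrt{\frac{\log A}{(1-\gamma)^4\,n}}\right\}.
\]
\end{enumerate}
\end{thm}

\begin{cor}[Exact leading constant]
For total rewards in $[0,1]$, the minimax expected gap is $(1+o(1))\sqrt{\Lambda/(2n)}$ as $\Lambda\to\infty$ and $n/\Lambda\to\infty$.
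\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:fin}(a) and Theorem~\ref{thm:low}(a) with $\zeta=\Lambda^{-1/4}$.
\end{proof}

The hard system in part (a) only asks for the best of $A^H$ fixed action sequences. In the worst case, therefore, learning a feedback policy costs asymptotically the same amount of data as learning an open-loop plan.

\section{Long-Horizon Setting}

We now assume that the noise is i.i.d.\ and that the span is at most $B$. The goal is an expected gap of at most $\eps H$. Theorem~\ref{thm:fin} needs a fresh sample at every horizon. The next result uses far fewer samples than there are decisions.

\subsection{NPG with one truncated sweep}

Split $n=Lm$ samples into batches $D_1,\dots,D_L$ of size $m$. Divide $[H]$ into consecutive blocks of length $L$, the last of which may be shorter. In each block, perform one sweep of \eqref{eq:q}--\eqref{eq:pi} from the uniform policy. The sweep uses step size $\eta$, zero continuation value after the block, and batch $D_j$ at the $j$th position. All blocks reuse the same batches. Let $\widehat\pi$ be the resulting policy.

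\begin{thm}[Truncated NPG]\label{thm:sweep}
If the span is at most $B$, then for all integers $L,m\ge1$ and all $\eta>0$,
\[
\frac1H\,\E\big[V^{\star,1}(\rho)-V^{\widehat\pi,1}(\rho)\big]\le\frac BL+\frac{\log A}{\eta}+\frac{2\eta L^2\sqrt H}{m}.
\]
\end{thm}

\begin{cor}[Sample complexity]\label{cor:sweep}
For $B\ge1$ and $0<\eps\le1$, an expected gap of at most $\eps H$ is achieved with $O(B^3\eps^{-5}\sqrt H\log A)$ samples.
\end{cor}
\begin{proof}
Take $L=\lceil3B/\eps\rceil$, $\eta=3\log A/\eps$, and $m=\lceil18L^2\sqrt H\log A/\eps^2\rceil$. Each of the three terms is then at most $\eps/3$.
\end{proof}

\subsection{Information-theoretic lower bound}

\begin{thm}[Square-root lower bound]\label{thm:sqrt}
For every $H\ge1$ and $0<\eps\le1/24$, there is a finite system with two actions that has the following property. Suppose a learner using $n$ samples has expected gap at most $\eps H$ under every noise law for which the span is at most $1$. Then
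\[
n\ge\frac{\sqrt H}{720\,\eps}.
\]
\end{thm}

The returned policy may be randomized and may adapt to the states and rewards it observes. The proof is in Appendix~\ref{app:family}.

\begin{cor}[Square-root law]
Fix $A\ge2$, $B\ge1$, and $0<\eps\le1/24$. Over MDPs with i.i.d.\ noise and span at most $B$, the minimax number of samples for an expected gap of $\eps H$ is $\Theta(\sqrt H)$.
\end{cor}
\begin{proof}
Use Corollary~\ref{cor:sweep} and Theorem~\ref{thm:sqrt}, duplicating an action when $A>2$.
\end{proof}

\begin{rem}[Planning in the empirical model needs $\Omega(H)$ samples]
Suppose $H\ge4n+4$. Let the first $2n+2$ binary actions earn $1/2$ each and select an index $j\in[4^{n+1}]$. At every later horizon, a safe action earns $1/2$ and a risky action earns $\xi(j)$. The coordinates of $\xi$ are independent Bernoulli$(1/4)$ variables, so the span is zero. With probability at least $1-e^{-4}$, some coordinate equals $1$ in all $n$ samples. Every empirically optimal policy then selects such a coordinate and always takes the risky action. The expected gap is at least $(1-e^{-4})H/8>H/9$.
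\end{rem}

\subsection{Average reward}

The \emph{gain} of a policy is the limit inferior of its expected reward per step.

\begin{thm}[No state-free bound for the average reward]\label{thm:avg}
For every $n\ge1$, there is a family of MDPs that share one system, with two actions and $2^{O(n)}$ states, such that:
\begin{enumerate}
\item[(a)] in each MDP, some policy earns reward $1$ at every state, so the optimal gain is $1$ and the span is zero;
\item[(b)] every learner that uses $n$ samples and returns a stationary policy has expected gain at most $24/25$ in some MDP of the family.
\end{enumerate}
\end{thm}

\begin{rem}[Why the reduction to discounting fails]
For finite MDPs, average-reward guarantees follow from discounted guarantees that hold at all states simultaneously \cite{zc1}. Theorem~\ref{thm:disc} holds for each initial distribution chosen independently of the data. After many steps, the state reached by a learned policy depends strongly on the data, and that theorem no longer applies to it.
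\end{rem}

\section{Conclusion}

With shared independent noise, finite-horizon and discounted control have state-free sample complexity, and NPG attains the minimax rates. For long horizons, bounded span does not play the role it has in tabular theory. The required sample size grows as $\sqrt H$, and the average-reward problem admits no state-free bound for stationary policies. In the long-horizon regime, truncated NPG also has a polynomial advantage over exact planning in the empirical model.

The square-root law is sharp in $H$ only. Our upper and lower bounds differ in their dependence on $\eps$, $B$, and $A$. It would also be useful to identify broad classes of infinite systems in which the updates can be evaluated efficiently.

\appendix
\section*{Appendix}

\section{Properties of the constructed MDP family}
\label{app:family}

We use the family of Section~\ref{sec:family} and draw the parameters $\theta_x$ independently from $\Pi_\beta$. Let $\alpha(x)$ be the probability under $\mu_\theta$ that $\Sigma_\omega(x)<W$.

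\begin{lem}\label{lem:basic}
The following statements hold for every $\theta$.
\begin{enumerate}
\item[(i)] A table $\omega$ has probability $c(\omega)\prod_x(1+\theta_x\omega(x))$, where $c(\omega)$ does not depend on $\theta$.
\item[(ii)] Almost surely, $\Sigma_\omega(x)\le W+2$ at every state.
\item[(iii)] The entry $\omega(x)$ equals $\pm1$ with probability $\alpha(x)(1\pm\theta_x)/2$ and equals $0$ otherwise. The number $\alpha(x)$ does not depend on the last token of $x$. It depends on $\theta$ only through the strict prefixes of $x$.
\end{enumerate}
\end{lem}

\begin{proof}
The score \eqref{eq:score} does not involve $\theta$. Hence, whether the zero entries of $\omega$ are consistent with \eqref{eq:law} does not depend on $\theta$. For a consistent table, each nonzero entry contributes the factor $(1+\theta_x\omega(x))/2$. This proves (i).

The score changes by at most $2$ per step. Once it reaches $W$, the next entry and the next increment are zero, so it stays constant. This proves (ii).

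The score at $x$ uses only the entries at strict prefixes of $x$. Thus \eqref{eq:law} also gives the law of $\omega(x)$ conditional on those entries alone. Induction along the prefixes proves (iii).
\end{proof}

\begin{lem}[Optimal values]\label{lem:span}
We have $\E[V^{\star,1}(\rho)]\ge(1+\kappa)H/2$. The probability that the span exceeds $1$ tends to zero as $J\to\infty$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}(iii),
\[
\max_aR^h(x,a)=\frac{1+\kappa}2+e(x),\qquad e(x):=\frac{\alpha(x)(|\theta_x|-\kappa)}2,
\]
and the maximum is attained by $a=\operatorname{sign}\theta_x$. Under this greedy policy, both $\alpha(x)$ and the probability of reaching $x$ depend only on the parameters at strict prefixes of $x$. These are independent of $\theta_x$. Hence $\E[e(S^h)]=0$ for every $h$, which proves the first claim.

Let $\mathcal E$ be the event that
\[
\Big|\frac1J\sum_{z\in[J]}|\theta_{(x,a,y,z)}|-\kappa\Big|\le\frac1{2H}
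\]
for all $a$, all $y$, and all states $x$ at horizons below $H$. By Hoeffding's inequality and a union bound,
\[
\Prob(\mathcal E^c)\le2H(6J)^He^{-J/(2H^2)}\longrightarrow0.
\]
Since $\alpha$ does not depend on the last token, $|(P^he)(x,a)|\le1/(4H)$ on $\mathcal E$ for all $h<H$, $x$, and $a$. Start at $x$ at horizon $h$. At each later horizon, every policy earns at most $(1+\kappa)/2+1/(4H)$ in expectation. The greedy policy earns at least $(1+\kappa)/2-1/(4H)$. Therefore,
\[
\Big|V^{\star,h}(x)-(H-h+1)\frac{1+\kappa}2-e(x)\Big|\le\frac14.
\]
The function $e$ takes values in an interval of length $1/2$, so the span is at most $1$ on $\mathcal E$.
\end{proof}

Fix a learner, and let $\omega_1,\dots,\omega_n$ be the tables in its data. Run its policy on fresh noise. Let $Y^h$ be the entry of the $h$th fresh table at $S^h$. The expectations below include $\theta$.

\begin{lem}[Correlation identity]\label{lem:corr}
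We have
\[
2\beta\,\E\sum_{h=1}^HA^hY^h=\E\sum_{i=1}^n\Sigma_{\omega_i}(S^{H+1})\le n(W+2).
\]
\end{lem}

\begin{proof}
Fix $h$. Condition on the data, on the trajectory through $S^h=x$ and $A^h=a$, and on every parameter other than $\theta_x$. We first find the conditional law of $\theta_x$.

Given the data and the observed history, the learner's action probabilities do not involve $\theta$. By Lemma~\ref{lem:basic}(iii), the probabilities of the transitions before horizon $h$ do not involve $\theta_x$. By Lemma~\ref{lem:basic}(i), the conditional density of $\theta_x$ is therefore proportional to
\[
(1-u^2)^{\beta-1}\prod_{i=1}^n(1+u\,\omega_i(x))=(1+u)^{\beta+k_+-1}(1-u)^{\beta+k_--1},
\]
where $k_\pm$ counts the tables with $\omega_i(x)=\pm1$. This is a rescaled Beta law. With $k=k_++k_-$, its mean is
\[
\bar\theta=\frac{k_+-k_-}{k+2\beta}.
\]

The conditioning fixes $\alpha(x)$. The conditional means of $|Y^h|$ and $Y^h$ are $\alpha(x)$ and $\alpha(x)\bar\theta$. By \eqref{eq:score}, the sum of the $n$ scores increases at this step by $a\big(|Y^h|(k_+-k_-)-kY^h\big)$. Its conditional mean is
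\[
a\,\alpha(x)\big((k+2\beta)\bar\theta-k\bar\theta\big)=2\beta\,a\,\alpha(x)\bar\theta.
\]
This equals $2\beta$ times the conditional mean of $A^hY^h$. Summing over $h$ proves the identity. The inequality follows from Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{lem}[Fresh tables are rarely erased]\label{lem:fresh}
For every $h\in[H]$, $\Prob(Y^h=0)\le1/4$.
\end{lem}

\begin{proof}
Condition on $\theta$ and the data. Draw one more table $\omega'$, independent of the trajectory. At step $j$, reveal $\omega'(S^j)$ together with $Y^j$. Given the past and $(S^j,A^j)$, these two variables are independent. Each has mean $\theta_{S^j}$ conditional on being nonzero.

The increment of the score of $\omega'$ equals $A^j(\omega'(S^j)-Y^j)$ when both variables are nonzero, and it equals zero otherwise. It thus has conditional mean zero and conditional second moment at most $2$. Consequently, $\E[\Sigma_{\omega'}(S^h)^2]\le2H$. Chebyshev's inequality gives
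\[
\Prob(Y^h=0)=\E[1-\alpha(S^h)]=\Prob\big(\Sigma_{\omega'}(S^h)\ge W\big)\le\frac{2H}{W^2}<\frac14.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{proof}
Set $\beta=(24\eps)^{-2}\ge1$. The second and fourth moments of $\Pi_\beta$ are
\[
m_2=\frac1{2\beta+1},\qquad m_4=\frac3{(2\beta+1)(2\beta+3)}\le3m_2^2.
\]
By H\"older's inequality, $\kappa\ge m_2^{3/2}m_4^{-1/2}\ge\sqrt{m_2/3}\ge1/(3\sqrt\beta)=8\eps$. By Lemma~\ref{lem:span}, we can choose $J$ so that the span exceeds $1$ with probability at most $\kappa/8$. This fixes the system.

Since $W+2\le5\sqrt H$, Lemmas~\ref{lem:corr} and~\ref{lem:fresh} bound the learner's expected total reward by
\[
\frac H2+\frac12\,\E\sum_hA^hY^h+\frac\kappa2\sum_h\Prob(Y^h=0)\le\frac H2+\frac{5n\sqrt H}{4\beta}+\frac{\kappa H}8.
\]
By Lemma~\ref{lem:span}, its gap averaged over $\theta$ is at least $3\kappa H/8-5n\sqrt H/(4\beta)$. The gap never exceeds $H$, so the assumed guarantee bounds the same average by $\eps H+\kappa H/8$. Hence
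\[
720\,\eps^2n\sqrt H=\frac{5n\sqrt H}{4\beta}\ge\frac{\kappa H}4-\eps H\ge\eps H.\qedhere
\]
\end{proof}

\section{Proofs of the guarantees for NPG}

Let $\E_t$ denote expectation conditional on the data used before iteration $t$. For a Markov policy $\nu$, define
\[
\Phi_t(\nu)=\E^\nu\sum_{h=1}^H\KL\big(\nu^h(\cdot\mid S^h)\,\big\|\,\pi_t^h(\cdot\mid S^h)\big),
\]
where $\E^\nu$ averages over a fresh trajectory of $\nu$. The sampled values are bounded. Hence each $\pi_t$ is bounded away from zero, and $\Phi_t$ is bounded.

\begin{lem}[One-step comparison]\label{lem:step}
In the setting of Theorem~\ref{thm:fin}, let $\nu$ be a Markov policy determined before iteration $t$. Then
\[
\eta_t\big(V^{\nu,1}(\rho)-V^{\pi_t,1}(\rho)\big)\le\Phi_t(\nu)-\E_t[\Phi_{t+1}(\nu)]+\frac{\eta_t^2U^2}8.
\]
\end{lem}

\begin{proof}
Put $\bar V^h=\E_t[\widehat V_t^h]$. The function $\widehat V_t^{h+1}$ uses the current scenario only at horizons after $h$. Independence across horizons therefore gives $\E_t[\widehat Q_t^h]=R^h+P^h\bar V^{h+1}$. By \eqref{eq:pi} and telescoping,
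\begin{align*}
\Phi_t(\nu)-\E_t[\Phi_{t+1}(\nu)]
&=\eta_t\,\E^\nu\sum_h\big[(R^h+P^h\bar V^{h+1})(S^h,A^h)-\bar V^h(S^h)\big]\\
&=\eta_t\big(V^{\nu,1}(\rho)-\bar V^1(\rho)\big).
\end{align*}
Let $G$ be the total reward of $\pi_t$ when the system is driven by the current scenario. Backward induction in \eqref{eq:q} and \eqref{eq:v} shows that $\exp(\eta_t\widehat V_t^1(s))$ is the mean of $e^{\eta_tG}$ given the scenario and $S^1=s$. The scenario is independent of $\pi_t$, so $\E_t[G]=V^{\pi_t,1}(\rho)$. Jensen's inequality and Hoeffding's lemma yield
\begin{equation}\label{eq:hoeff}
\eta_t\bar V^1(\rho)\le\log\E_t\big[e^{\eta_tG}\big]\le\eta_tV^{\pi_t,1}(\rho)+\frac{\eta_t^2U^2}8.
\end{equation}
Combining the two displays proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fin}}

\begin{proof}
Let $\delta_t$ be the expected gap of $\pi_t$, and put $b=U^2/8$. For the analysis only, run one extra iteration $t=n$. Since $\Phi_0(\pi^\star)=\Lambda$, summing Lemma~\ref{lem:step} with $\nu=\pi^\star$ gives
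\begin{equation}\label{eq:sum}
\sum_{t=0}^n\eta_t\delta_t\le\Lambda+b\sum_{t=0}^n\eta_t^2.
\end{equation}
Substituting the constant step size proves (a).

For (b), we use the suffix-averaging argument of \cite{bk}; see \cite{zg} for linearly decreasing steps in convex optimization. Define
\[
\Gamma_t=\sum_{t'=t}^n\eta_{t'},\qquad \bar\delta_t=\frac1{\Gamma_t}\sum_{t'=t}^n\eta_{t'}\delta_{t'},\qquad k=n+1-t.
\]
Then $\Gamma_t=\lambda k(k+1)/2$ and $\Gamma_t^{-1}\sum_{t'=t}^n\eta_{t'}^2=\lambda(2k+1)/3$. Sum Lemma~\ref{lem:step} over $t'=t,\dots,n$ with $\nu=\pi_t$. Since $\Phi_t(\pi_t)=0$, this gives $\bar\delta_t-\delta_t\le b\lambda(2k+1)/3$. For $t<n$, we have $k\ge2$ and
\[
\bar\delta_{t+1}-\bar\delta_t=\frac{\eta_t}{\Gamma_{t+1}}(\bar\delta_t-\delta_t)\le b\lambda\,\frac{2(2k+1)}{3(k-1)}\le\frac{10}3\,b\lambda.
\]
By \eqref{eq:sum}, $\bar\delta_0\le\Lambda/\Gamma_0+b\lambda(2n+3)/3$. Therefore,
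\[
\delta_n=\bar\delta_n\le\frac{2\Lambda}{\lambda(n+1)^2}+4b\lambda(n+1)=2U\sqrt{\frac\Lambda{n+1}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}
\label{app:disc}

\begin{proof}
Write $p=1-\gamma$, and let $V^\pi$ denote the discounted value. If $n<2/p$, the claimed bound exceeds $1/p$, so every policy satisfies it. Otherwise, set $T=\lfloor np/2\rfloor\ge np/4$ and $\eta=\sqrt{8\log A/(pT)}$. Return a uniformly random policy among $\pi_0,\dots,\pi_{T-1}$. If the samples run out, return $\pi_0$.

First suppose that samples are unlimited. Let $\bar V=\E_t[\widehat V^1]$. Given $\tau>1$, the sequence $(\xi_2,\dots,\xi_\tau)$ is independent of $\xi_1$ and has the law of the original sequence. Hence $\E_t[\widehat Q^1]=pR+\gamma P\bar V$. Define
\[
\Phi_t=\E^{\pi^\star}\sum_{h\ge1}\gamma^{h-1}\KL\big(\pi^\star(\cdot\mid S^h)\,\big\|\,\pi_t(\cdot\mid S^h)\big).
\]
Telescoping as in Lemma~\ref{lem:step} gives $\Phi_t-\E_t[\Phi_{t+1}]=\eta\big(pV^\star(\rho)-\bar V(\rho)\big)$.

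Let $G\in[0,1]$ be the reward at step $\tau$ when $\pi_t$ is driven by $\xi_1,\dots,\xi_\tau$. Then $\E_t[G]=pV^{\pi_t}(\rho)$. Moreover, $\exp(\eta\widehat V^1(s))$ is the mean of $e^{\eta G}$ given these samples and $S^1=s$. As in \eqref{eq:hoeff}, we obtain $\bar V(\rho)\le pV^{\pi_t}(\rho)+\eta/8$. Since $\Phi_0=\log A/p$, the average expected gap is at most
\[
\frac1p\Big(\frac{\log A}{p\,\eta T}+\frac\eta8\Big)=\sqrt{\frac{\log A}{2p^3T}}.
\]

Each $\tau$ has mean $1/p$ and variance at most $1/p^2$. By Chebyshev's inequality, the samples run out with probability at most $1/T$. This adds at most $1/(pT)\le\sqrt{\log A/(p^3T)}$ to the expected gap. Using $T\ge np/4$ completes the proof.
\end{proof}

\subsection{Supporting lemma for the truncated sweep}

Let $j(h)$ be the position of $h$ in its block. Let $C^h=0$ if $h$ ends a block, and let $C^h=\widehat V^{h+1}$ otherwise. The function
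\[
g^h(s,a,\xi)=r^h(s,a,\xi)+C^h(F^h(s,a,\xi))
\]
takes values in $[0,L]$ and depends only on the batches $D_j$ with $j>j(h)$. Its average over $D_{j(h)}$ is $\widehat Q^h(s,a)$. Define the sampling error $e^h=\widehat Q^h-R^h-P^hC^h$.

\begin{lem}[Stability]\label{lem:stab}
Consider a trajectory that follows $\widehat\pi$ before a fixed horizon in $[H+1]$ and follows $\pi^\star$ from that horizon on. For every $h\in[H]$,
\[
\big|\E[e^h(S^h,A^h)]\big|\le\sigma:=\frac{\eta L^2\sqrt H}m.
\]
\end{lem}

\begin{proof}
Fix a sample $\xi$ in $D_{j(h)}$. Form a second data set by replacing it with an independent copy. In every block, the action values after position $j(h)$ do not change. Those at position $j(h)$ change by at most $L/m$. Averaging and the map \eqref{eq:v} are nonexpansive in the supremum norm, so the same bound holds at earlier positions.

At each state, let $q$ and $q'$ be the action distributions for the two data sets. Whenever they come from $\widehat\pi$, the function $d=\log(q/q')$ ranges over an interval of length at most $2\eta L/m$. By Hoeffding's lemma,
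\[
\KL(q\|q')=\log\E_q\big[e^{-(d-\E_qd)}\big]\le\frac{\eta^2L^2}{2m^2}.
\]
Let $X$ and $X'$ be the state-action pairs at horizon $h$ for the two data sets. Given both data sets, the chain rule and Pinsker's inequality bound the total variation distance between their laws by $\eta L\sqrt H/(2m)$.

The function $g^h$ is the same for both data sets. Put
\[
\phi(s,a)=g^h(s,a,\xi)-\int g^h(s,a,\xi')\,\mu(d\xi')\in[-L,L].
\]
The pair $(X',g^h)$ is independent of $\xi$, so $\E[\phi(X')]=0$. It follows that $|\E[\phi(X)]|\le2L\cdot\eta L\sqrt H/(2m)=\sigma$. Averaging over the $m$ samples in $D_{j(h)}$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sweep}}

\begin{proof}
Since the sweep starts from the uniform policy,
\begin{equation}\label{eq:sand}
\max_a\widehat Q^h(s,a)-\frac{\log A}\eta\le\widehat V^h(s)\le\sum_a\widehat\pi^h(a\mid s)\widehat Q^h(s,a).
\end{equation}
Let $(S^h,A^h)$ be the trajectory of $\widehat\pi$. Fix a block that starts at horizon $i$ and has length $\ell$. Let $\widehat G$ be the expected reward of this trajectory in the block. Let $\widetilde S^h$ be a trajectory that agrees with it up to $S^i$ and then follows $\pi^\star$. Let $G^\star$ be the expected reward of the second trajectory in the block.

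Substitute $\widehat Q^h=R^h+P^hC^h+e^h$ into \eqref{eq:sand}. Iterate the upper bound along the first trajectory and the lower bound along the second. Lemma~\ref{lem:stab} controls the sampling errors along both and gives
\[
G^\star-\ell\Big(\frac{\log A}\eta+\sigma\Big)\le\E\big[\widehat V^i(S^i)\big]\le\widehat G+\ell\sigma.
\]
By the span bound,
\[
G^\star=\E\big[V^{\star,i}(S^i)-V^{\star,i+\ell}(\widetilde S^{i+\ell})\big]\ge\E\big[V^{\star,i}(S^i)-V^{\star,i+\ell}(S^{i+\ell})\big]-B.
\]
In the last block, the term $-B$ can be dropped because $V^{\star,H+1}=0$. There are at most $H/L$ other blocks. Summing over the blocks gives
\[
\E\big[V^{\widehat\pi,1}(\rho)\big]\ge V^{\star,1}(\rho)-\frac{BH}L-H\Big(\frac{\log A}\eta+2\sigma\Big).\qedhere
\]
\end{proof}

\section{Proofs of the remaining lower bounds}

\begin{lem}[Identification bound]\label{lem:id}
Let $\Prob_1,\dots,\Prob_M$ have densities $\ell_1,\dots,\ell_M$ with respect to $\Prob_0$. For every randomized guess $\widehat\jmath\in[M]$ and every $\zeta>0$,
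\[
\frac1M\sum_{j=1}^M\Prob_j(\widehat\jmath=j)\le\Big(\max_j\E_0\big[\ell_j^{1+\zeta}\big]\Big)^{1/(1+\zeta)}M^{-\zeta/(1+\zeta)}.
\]
\end{lem}

\begin{proof}
Under $\Prob_0$, draw $j$ uniformly and independently of the guess. The left side equals $\E_0[\ell_j\mathbf 1\{\widehat\jmath=j\}]$, and the indicated event has probability $1/M$. Apply H\"older's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
(a) The state records the actions, which together select an index $j\in[M]$ with $M=A^H$. The only reward is $\xi^H(j)$, paid at the last horizon. Under $\Prob_0$, the coordinates of $\xi^H$ are independent fair bits. Under $\Prob_j$, coordinate $j$ instead has mean $(1+u)/2$, where $0<u<1$. The policy observes nothing informative before its last action. Its selection is thus a randomized guess based on the data, and a wrong guess loses $u/2$.

For $k\ge2$, we have $|\binom{1+\zeta}k|\le\binom{1+\zeta}2$. The binomial series gives
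\[
\E_0\big[\ell_j^{1+\zeta}\big]=\Big(\frac{(1+u)^{1+\zeta}+(1-u)^{1+\zeta}}2\Big)^n\le\exp\Big(\frac{n\zeta(1+\zeta)}2\cdot\frac{u^2}{1-u^2}\Big).
\]
Choose $u$ so that $u^2/(1-u^2)=2\Lambda/(n(1+\zeta)^2)$. By Lemma~\ref{lem:id}, the average probability of a correct guess is at most $\exp(-\zeta^2\Lambda/(1+\zeta)^2)\le e^{-\zeta^2\Lambda/4}$. Finally, $u/2\ge(1+\zeta)^{-1}\sqrt{\Lambda/(2n+4\Lambda)}$.

(b) Let $p=1-\gamma$ and $k=\lceil1/p\rceil\ge2$, so that $\gamma^k\ge1/8$. The first $k$ actions earn nothing and select $j\in[A^k]$. The system then pays $1$ per step, up to and including the first step at which $\xi(j)=1$. It pays nothing afterward. Under $\Prob_0$, the coordinates are independent Bernoulli$(p)$ variables. Under $\Prob_j$, coordinate $j$ instead has mean $p(1-u)$, where $0<u\le1$. A wrong guess loses
\[
\gamma^k\Big(\frac1{p+\gamma p(1-u)}-\frac1{p+\gamma p}\Big)\ge\frac u{64p}.
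\]
Here $\E_0[\ell_j^2]=(1+pu^2/\gamma)^n\le e^{2npu^2}$. Choose $u^2=\min\{1,\,k\log A/(4np)\}$. By Lemma~\ref{lem:id} with $\zeta=1$, the average probability of a correct guess is at most $A^{-k/4}\le3/4$. Some law therefore gives an expected gap of at least $u/(256p)$. The claim follows from $k\ge1/p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

\begin{proof}
Let $M=2^{n+4}$ and $K=72(n+5)$. Time is divided into rounds of $K$ steps. A state consists of an index $j\in[M]$, the position in the round, the number of errors so far in the round, and a token $z\in[K]$. There are at most $MK^3=2^{O(n)}$ states.

The family is indexed by signs $b_{j,z}\in\{\pm1\}$, which we draw independently and uniformly. A noise value contains the table $\omega(j,z)=\chi_jb_{j,z}$, where the $\chi_j$ are independent fair bits in $\{0,1\}$. It also contains an independent uniform token and an independent uniform index.

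An action $a\in\{\pm1\}$ is an \emph{error} if $\omega(j,z)=-a$. Errors earn $0$, and all other steps earn $1$. The token is uniform initially and is redrawn after every step. A round is \emph{clean} if it has fewer than $K/12$ errors. The index is redrawn after a clean round and is kept otherwise. The policy that plays $b_{j,z}$ never errs, which proves (a).

With probability at least $1-(1-2^{-n})^M\ge1-e^{-16}$, some index has $\chi_j=0$ in all $n$ samples. Let $j_0$ be the first such index. Given the data and the returned policy, the signs $b_{j_0,z}$ are still independent and uniform. Fix a position and an error count. Consider the probability that the policy plays $-b_{j_0,z}$, averaged over $z$. By Hoeffding's inequality, this average is at least $1/3$ except with probability $e^{-K/18}$. Thus, with probability at least
\[
1-e^{-16}-K^2e^{-K/18}\ge\frac{24}{25},
\]
the index $j_0$ exists and this bound holds for every position and error count.

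Fix the signs and the policy on this event. In a round with index $j_0$, each step is an error with probability at least $1/6$, conditional on the earlier errors. By the Azuma--Hoeffding inequality, such a round is clean with probability at most $q=e^{-K/72}$.

Let $c_N$ be the expected number of clean rounds among the first $N$. After each clean round, the new index is $j_0$ with probability $1/M$. Between two such draws there must be a clean round with index $j_0$. Hence $c_N/M\le1+Nq$, and
\[
\limsup_{N\to\infty}\frac{c_N}N\le Mq=2^{n+4}e^{-n-5}\le\frac12.
\]
Every other round contains at least $K/12$ errors, so the gain is at most $1-1/24$ on this event. The expected gain, averaged over the signs, is therefore at most $1-\frac{24}{25}\cdot\frac1{24}=\frac{24}{25}$. Some choice of signs satisfies the same bound, which proves (b).
\end{proof}

\end{document}
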